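# Total Variation Is Essentially the Only Translation Invariant ℓ₁ Regularizer with a Polynomial Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact accelerated proximal gradient method minimizes $f(x)+\|Ax\|_1$ at a near optimal total cost because the dual of its proximal problem satisfies an error bound. The guarantee is inversely proportional to the error bound constant, which is hard to estimate. We prove a dichotomy for this constant for all translation invariant regularizers $\sum_j\|a_j*x\|_1$ on a grid of side $N$, in every dimension. It is either at least $N^{-O(1)}$ or at most $e^{-\Omega(N)}$. The first case occurs exactly when, after removing a common rational prefilter, all filters are multiples of the identity, two-point differences or two-point sums, or they consist of two such filters and their product. Thus anisotropic total variation has a polynomial error bound, and it keeps one in the plane when the mixed derivative is added. Hessian penalties, sparse second order trend filtering, undecimated Haar wavelets and generic banks of two or more filters do not. For these, the inner loop needs $\Omega(1/\epsilon)$ steps in the worst case at every tolerance $\epsilon\ge e^{-\Omega(N)}$.

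**2020 Mathematics Subject Classification:** Primary 90C25, 90C60; Secondary 15A12, 05B35, 94A08.

**Keywords:** error bound, Hoffman constant, inexact proximal gradient, total variation, filter bank.

## 1 Introduction

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B=[-1,1]^m$, and $\Pi$ for the projection onto $\mathbb B$. Let $A\in\mathbb R^{m\times n}$ be nonzero. Its row submatrix indexed by $I$ is $A_I$. A *relation* is a vector in $\ker A^\top$, and a *circuit* is a nonzero relation with inclusion-minimal support. Every relation is a sum of circuits supported inside its support.

### 1.1 The dual proximal problem and its error bound

Let $F=f+g$, where $f$ is convex and $L$-smooth and $g(x)=\|Ax\|_1$. The inexact accelerated proximal gradient method of [1, 8, 14] approximates $\operatorname{prox}_{\lambda g}(y)$ by minimizing
$$\Psi(v)=\frac1{2\lambda}\|\lambda A^\top v-y\|^2\quad\text{over } v\in\mathbb B .$$
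Let $S_y$ be the set of minimizers. The primal point and the duality gap associated with $v\in\mathbb B$ are
$$x(v)=y-\lambda A^\top v,\qquad \mathbf G(v)=\|Ax(v)\|_1-\langle v,Ax(v)\rangle .$$
Fix $\tau\ge\lambda\|A\|^2$. The *inner loop* iterates
$$T(v)=\Pi\big(v+\tau^{-1}Ax(v)\big)$$
from a point of $\mathbb B$ until $\mathbf G(v)\le\epsilon$.

**Definition 1.1 (error bound constant)** *Let $\gamma(A)$ be the largest $\gamma$ such that*
$$\tau\|v-T(v)\|\ge\gamma\operatorname{dist}(v|S_y)\qquad\forall y\in\mathbb R^n,\ v\in\mathbb B .$$

Uniformity in $y$ is needed for a guarantee that covers every $f$, since any $y$ can occur.

**Definition 1.2 (Hoffman constant)** *Let $H(A)=\max_I 1/\sigma_{\min}(A_I)$, where $I$ ranges over the nonempty sets of linearly independent rows.*

Equivalently, $H(A)$ is the best constant in $\|v\|\le H(A)\|A^\top v\|$ for vectors $v$ supported on independent rows. Section 2 shows that
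$$\frac{\lambda}{2H(A)^2}\le\gamma(A)\le\frac{\lambda}{H(A)^2}.\tag{1.1}$$

### 1.2 Translation invariant regularizers

We identify finitely supported arrays on $\mathbb Z^d$ with Laurent polynomials in $\mathcal R=\mathbb R[z_1^{\pm1},\dots,z_d^{\pm1}]$. Norms of polynomials are norms of their coefficient arrays. A *shift* of $a$ is $z^\alpha a$ with $\alpha\in\mathbb Z^d$.

**Definition 1.3 (filter bank)** *A bank is a tuple $(a_1,\dots,a_r)$ of nonzero elements of $\mathcal R$. Its matrix $A_N$ has one row $z^\alpha a_j$ for each pair $(j,\alpha)$ such that this shift is supported in $\{1,\dots,N\}^d$.*

For example, $(1-z_1,1-z_2)$ gives anisotropic total variation (TV). Regularization weights are absorbed into the filters. The matrix $A_N$ has at most $rN^d$ rows, and $\min_j\|a_j\|\le\|A_N\|\le\sum_j\|a_j\|_1$.

**Definition 1.4 (TV type)** *The polynomials $1$ and $1\pm z^\alpha$, $\alpha\ne0$, are called elementary. A bank is of TV type if*
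$$a_j=\mu_jz^{\alpha_j}\,c\,b_j\qquad(j=1,\dots,r)$$
*for one rational function $c$, real numbers $\mu_j\neq0$ and exponents $\alpha_j\in\mathbb Z^d$, where either*

(I) *every $b_j$ is elementary, or*

(II) *every $b_j$ belongs to $\{b,b',bb'\}$ for two fixed elementary polynomials $b,b'$.*

### 1.3 Literature reviews

Villa et al. [14] analyzed the accelerated outer loop under the duality gap criterion. The draft [1], which is our starting point, observes that a dual error bound makes the inner loop converge linearly. It sets out to characterize the regularizers for which this happens, and notes in Remark 3.8 that the constant is difficult to bound. Li and Wang [8] prove the total complexity $\mathcal O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ for conic polyhedral regularizers.

That $\gamma(A)>0$ follows from Hoffman's theorem [7], as in Necoara et al. [9]. Formulas for Hoffman constants in terms of submatrices are classical; see [11]. Closely related condition numbers are NP-hard to approximate [12], and explicit bounds for sparse polyhedral regularizers are studied in [4].

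Polynomial bounds are known for graphs. They follow from total unimodularity or half-integrality [2, 6], and they give polynomial rates for submodular minimization [10] and for first order methods in linear programming [5]. Proposition 2.1 and Lemma 3.2 below are versions of these known arguments. We are not aware of an earlier converse, or of a classification for filter banks. Our proof of the converse uses the polyphase decomposition from signal processing [13].

### 1.4 Our contributions

**Theorem 1.5 (error bound dichotomy)** *Fix a bank in any dimension $d\ge1$.*

(i) *If it is of TV type, there is $C$ such that $H(A_N)\le CN^C$. Hence $\gamma(A_N)\ge\lambda N^{-O(1)}$.*

(ii) *Otherwise there is $\delta>0$ such that $H(A_N)\ge e^{\delta N}$ for all large $N$. Hence $\gamma(A_N)\le\lambda e^{-2\delta N}$.*

Theorem 6.2 turns this into a dichotomy for the total cost of the method.

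**Example 1.6 (common regularizers)** Write $D_i=1-z_i$ and $S_i=1+z_i$.

| Regularizer | Filters | $H(A_N)$ |
|---|---|---|
| TV with any neighborhood, fused lasso | $1$ and any $1-z^\alpha$ | polynomial |
| Any single filter | $a$ | polynomial |
| First and second differences in 1D | $D_1,\ D_1^2$ | polynomial |
| Planar TV with the mixed derivative | $D_1,\ D_2,\ D_1D_2$ | polynomial |
| Sparse trend filtering | $1,\ D_1^2$ | $\ge e^{\delta N}$ |
| Hessian penalty | $D_1^2,\ D_1D_2,\ D_2^2$ | $\ge e^{\delta N}$ |
| Undecimated Haar, two levels in 1D | include $D_1,\ D_1S_1^2$ | $\ge e^{\delta N}$ |
| Undecimated Haar in 2D | include $D_1S_2,\ S_1D_2$ | $\ge e^{\delta N}$ |
| Planar TV with the five-point Laplacian | $D_1,\ D_2,\ \Delta$ | $\ge e^{\delta N}$ |

To check the last five rows, note that in a bank of TV type the reduced numerator of each $a_i/a_j$ divides an elementary polynomial. It therefore has no repeated factor, and its support lies on a line.

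The theorem concerns scalar images and the $\ell_1$ norm. It does not cover vector valued images or isotropic group norms. Its negative part limits the error bound and the inner loops of Section 2; it is not a hardness result for all algorithms.

## 2 The Hoffman constant governs the inner loop

This section proves (1.1) and shows that a large Hoffman constant really slows the inner loop. Here $A$ is any nonzero matrix and $H=H(A)$.

**Proposition 2.1 (linear convergence)** *We have $\gamma(A)\ge\lambda/(2H^2)$. For all $y$ and $v_0\in\mathbb B$, the iterates $v_{j+1}=T(v_j)$ satisfy*
$$\mathbf G(v_{j+1})\le 8m\tau\exp\Big(-\frac{j\lambda}{2\tau H^2}\Big).$$

*Proof.* Let $v\in\mathbb B$, let $\bar v$ be its projection onto $S_y$, and put $u=\bar v-v$. Note that $S_y=\{w\in\mathbb B:A^\top w=A^\top\bar v\}$. Let $K$ be the cone of vectors each of whose entries is zero or has the sign of the corresponding entry of $u$.

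The cone $K$ contains no nonzero relation, since subtracting a small multiple of one from $\bar v$ would give a closer point of $S_y$. Hence $\{w\in K:A^\top w=A^\top u\}$ is a polytope. It contains $u$, and its vertices are supported on independent rows. So $\|u\|\le H\|A^\top u\|$, and
$$\frac{\lambda}{2H^2}\|u\|^2\le\frac\lambda2\|A^\top u\|^2\underset{(1)}{\le}\frac\tau2\|u\|^2-\frac\tau2\|T(v)-\bar v\|^2\le\tau\|v-T(v)\|\,\|u\| .$$
Step (1) is the proximal gradient inequality [3, Theorem 10.16] together with $\Psi(T(v))\ge\Psi(\bar v)$.

This proves the bound on $\gamma(A)$. It also shows that each step multiplies $\operatorname{dist}(\cdot|S_y)^2$ by at most $1-\lambda/(\tau H^2)$, and that $\|v-T(v)\|\le2\operatorname{dist}(v|S_y)$.

Finally, $(\tau I-\lambda AA^\top)(v_j-v_{j+1})$ is the sum of $\nabla\Psi(v_{j+1})$ and a normal vector of $\mathbb B$ at $v_{j+1}$. Therefore
$$\mathbf G(v_{j+1})=\max_{w\in\mathbb B}\langle\nabla\Psi(v_{j+1}),v_{j+1}-w\rangle\le2\sqrt m\,\tau\|v_j-v_{j+1}\| .$$
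Now use $\operatorname{dist}(v_0|S_y)\le2\sqrt m$. ■

**Proposition 2.2 (slow instances)** *We have $\gamma(A)\le\lambda/H^2$. For every $\epsilon\ge\lambda/(5H^2)$ there are $y$ and $v_0\in\mathbb B$ with the following properties.*

(i) *The iterates $v_{j+1}=T(v_j)$ have $\mathbf G(v_j)>\epsilon$ whenever $j\le\tau/(10\epsilon)$.*

(ii) *For any $\beta_j\in[0,1]$, the iterates $v_{j+1}=T(v_j+\beta_j(v_j-v_{j-1}))$, with $v_{-1}=v_0$, have $\mathbf G(v_j)>\epsilon$ whenever $j(j+1)\le\tau/(5\epsilon)$.*

*Proof.* Let $I$ attain $H$ and put $\sigma=1/H$. Choose unit singular vectors $u,w$, with $u$ supported on $I$, such that $A^\top u=\sigma w$ and $A_Iw=\sigma u_I$. Let $v_0$ vanish on $I$ and agree with $\operatorname{sign}(Aw)$ elsewhere. For $\rho\ge\lambda\sigma$, set $y=\lambda A^\top v_0+\rho w$.

For $s\in[0,1]$, the point $x(v_0+su)=(\rho-\lambda\sigma s)w$ is a nonnegative multiple of $w$. The coordinates outside $I$ therefore do not move and contribute nothing to the gap. Thus
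$$T(v_0+su)=v_0+s^+u,\qquad s^+=s+\sigma(\rho-\lambda\sigma s)/\tau,$$
provided $s^+\le1$, and
$$\mathbf G(v_0+su)=\sigma(\rho-\lambda\sigma s)(\|u\|_1-s)\ge\rho\sigma(1-s)^2 .$$

First take $\rho=\lambda\sigma$. Then $v_0+u\in S_y$, so every $\bar v\in S_y$ satisfies
$$\sigma=\langle Aw,\bar v-v_0\rangle\le\sigma\langle u,\bar v-v_0\rangle .$$
Hence $\operatorname{dist}(v_0|S_y)\ge1$, while $\tau\|v_0-T(v_0)\|=\lambda\sigma^2$. This bounds $\gamma(A)$.

Next take $\rho=5\epsilon/\sigma$. By induction $v_j=v_0+s_ju$ in the stated ranges, with
$$0\le s_{j+1}-s_j\le\beta_j(s_j-s_{j-1})+5\epsilon/\tau,$$
where $\beta_j=0$ in (i). In both cases $s_j\le1/2$, so $\mathbf G(v_j)\ge5\epsilon/4$. ■

**Remark 2.3** Part (ii) covers FISTA with any rule for resetting the momentum. The data $y$ may be large when $\epsilon$ is far above $\lambda/(5H^2)$, but at that tolerance $y\in\lambda A^\top\mathbb B$.

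## 3 Banks of TV type have a polynomial error bound

We first show that the prefilter $c$ costs only a polynomial factor. We then treat the two types.

**Lemma 3.1 (removing a prefilter)** *For each nonzero $c\in\mathcal R$ there is $C$ such that $\|w\|\le CN^C\|cw\|$ for all $w$ supported in a cube of side $N$.*

*Proof.* Let $w$ be a complex polynomial in one variable $t$, supported on $n$ consecutive exponents, and let $u=(t-\rho)w$. On those exponents,
$$w_k=\sum_{i=0}^{n-1}\rho^iu_{k+1+i}\quad(|\rho|\le1),\qquad w_k=-\sum_{i=0}^{n-1}\rho^{-i-1}u_{k-i}\quad(|\rho|>1).$$
Hence $\|w\|\le n\|u\|$.

After a shift, $c$ is a polynomial in $z_1$ of some degree $D$, with leading coefficient $c'(z_2,\dots,z_d)$. Fix $z_2,\dots,z_d$ on the unit circle and apply the estimate to each linear factor of $c$. Parseval's identity then gives $\|c'w\|\le(N+D)^D\|cw\|$. Repeat with $c'$ and the remaining variables. ■

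**Lemma 3.2 (elementary filters)** *If all filters are elementary, then $H(A_N)\le N^d$.*

*Proof.* Given independent rows, select columns that form a nonsingular square submatrix $S$. Let $x$ be the $i$-th column of $S^{-1}$. Apart from the $i$-th one, the equations defining $x$ have the form $x_k=0$ or $x_k=\pm x_l$, so $\operatorname{sign}(x)$ satisfies them too. Hence $\operatorname{sign}(x)$ is a nonzero integer multiple of $x$. All entries of $S^{-1}$ thus have modulus at most one, and $\|S^{-1}\|\le N^d$. ■

**Lemma 3.3 (two filters and their product)** *For elementary $b,b'$, the bank $(b,b',bb')$ has $H(A_N)\le2N^{2d}$.*

*Proof.* By Lemma 3.2 we may assume $b,b'\ne1$. After shifts and sign changes, $b=1-p$ and $b'=1-p'$, where $p,p'$ are signed monomials whose exponents are positive under one linear functional. Both $b$ and $b'$ are invertible in the ring of formal series having finitely many terms below each level of that functional.

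Let $v=(v_1,v_2,v_3)$ be a circuit, so that $v_1b+v_2b'+v_3bb'=0$. With the series $u_1=v_1/b'$ and $u_2=v_2/b$, we have
$$v=(b'u_1,\ bu_2,\ -u_1-u_2).\tag{3.1}$$
For $s>0$, replace every coefficient $\xi$ of $u_1,u_2$ by $\operatorname{sign}(\xi)\mathbf 1_{|\xi|>s}$, and let $v^s$ be the result of formula (3.1). Each entry of $v$ is a signed sum of two coefficients, and the replacement is an odd function. So $v^s$ vanishes wherever $v$ does. It is a relation with entries in $\{0,\pm1,\pm2\}$.

Since $v=\int_0^\infty v^s\,ds$, some $v^s$ is nonzero, and by minimality it is proportional to $v$. Consequently, when a row is expanded in any basis of rows, its coefficients have modulus at most $2$.

Now let $v$ be supported on a basis of rows. Each shift of $bb'$ in the cube is a combination of two shifts of $b$ in the cube. By Lemma 3.2, $A_N^\top v=A_N^\top v'$ for some $v'$ supported on independent shifts of $b,b'$, with $\|v'\|\le N^d\|A_N^\top v\|$. Expanding these rows in the basis gives $\|v\|_\infty\le2\|v'\|_1$. Both vectors have at most $N^d$ nonzero entries, so $\|v\|\le2N^d\|v'\|$. ■

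*Proof of Theorem 1.5(i).* Write $c=c_1/c_2$ with $c_1,c_2\in\mathcal R$. Let $v$ be supported on independent rows. Write $A_N^\top v=\sum_jv_ja_j$ with $v_j\in\mathcal R$, and put $w=\sum_j\mu_jz^{\alpha_j}v_jb_j$.

The shifts of the $b_j$ occurring in $w$ are independent and lie in a cube of side $N+O(1)$. Lemmas 3.2 and 3.3 give $\|v\|\le N^{O(1)}\|w\|$. Since $c_1w=c_2A_N^\top v$, Lemma 3.1 gives $\|w\|\le N^{O(1)}\|A_N^\top v\|$. ■

## 4 An algebraic obstruction to a subexponential error bound

In this section we attach determinants to periodic selections of rows. We show that $H(A_N)$ is exponential unless all quotients of these determinants have their zeros and poles on the unit circle.

**Definition 4.1 (neutral function)** *A nonzero $\phi\in\mathbb R(t)$ is neutral if all its zeros and poles in $\mathbb C\setminus\{0\}$ have modulus one.*

For a neutral function, $\phi(t)$ and $\phi(1/t)$ have the same zeros and poles in $\mathbb C\setminus\{0\}$. Hence $\phi(1/t)=\kappa t^n\phi(t)$, and applying this twice gives $\kappa^2=1$:
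$$\phi(1/t)=\pm t^n\phi(t).\tag{4.1}$$
So the Laurent expansions of $\phi$ at $0$ and at $\infty$ are mirror images, up to a sign and a shift.

For $M\ge1$ define the decimation $E_M$ on $\mathbb R(t)$ by
$$(E_M\phi)(t^M)=\frac1M\sum_{\rho^M=1}\phi(\rho t).$$
On either expansion it sends $\sum c_nt^n$ to $\sum c_{Mn}t^n$. Put
$$\Delta_M(\phi_1,\dots,\phi_M)=\det\big(E_M(t^{-c}\phi_i)\big)_{1\le i\le M,\ 0\le c<M}.$$
Evaluated at $t^M$, this is the determinant of the $\phi_i$ in the basis $1,t,\dots,t^{M-1}$ of $\mathbb R(t)$ over $\mathbb R(t^M)$.

**Definition 4.2 (balanced set)** *A set $\mathcal F\subseteq\mathbb R(t)\setminus\{0\}$ is balanced if, for every $M$, the quotient of any two nonzero values of $\Delta_M$ on tuples of shifts of members of $\mathcal F$ is neutral.*

**Lemma 4.3 (operations on balanced sets)**

(i) *Balance is preserved by taking subsets, by scaling or shifting members, and by multiplying all members by one nonzero rational function.*

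(ii) *If $1\in\mathcal F$, then $\mathcal F$ is balanced if and only if every determinant $\det(E_M(t^{-c_j}\phi_i))_{i,j\le s}$ is zero or neutral. Here $M,s\ge1$ and $c_j\in\mathbb Z$ are arbitrary, and the $\phi_i$ are shifts of members.*

(iii) *If $\mathcal F$ is balanced and contains $1$, the same holds for the set $\mathcal F_M$ of nonzero functions $E_M(t^n\phi)$ with $n\in\mathbb Z$, $\phi\in\mathcal F$.*

*Proof.* (i) A common factor acts as an invertible $\mathbb R(t^M)$-linear map, whose determinant cancels in quotients. The other claims are immediate.

(ii) Sufficiency holds because $\Delta_M$ is such a determinant. For necessity we may assume that the $c_j$ are distinct modulo $M$, since otherwise the determinant vanishes. Complete $\phi_1,\dots,\phi_s$ with the monomials $t^c$ of the remaining residues, and compare with $\Delta_M(1,t,\dots,t^{M-1})=1$.

(iii) Apply (ii) and the identity $E_{M'}(t^{n}E_M\psi)=E_{MM'}(t^{Mn}\psi)$. ■

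For a homomorphism $\ell:\mathbb Z^d\to\mathbb Z$, let $a^\ell$ be the result of substituting $t^{\ell(\alpha)}$ for $z^\alpha$ in $a$. We call $\ell$ *admissible* if it is surjective and all $a_j^\ell$ are nonzero.

**Proposition 4.4 (imbalance gives exponential growth)** *If $\{a_1^\ell,\dots,a_r^\ell\}$ is not balanced for some admissible $\ell$, then $H(A_N)\ge e^{\delta N}$ for some $\delta>0$ and all large $N$.*

*Proof.* Any two bases drawn from a set of vectors are joined by single exchanges. Hence there are $M$ and shifts $e_0,\dots,e_M$ of the filters such that
$$\Delta_M(e_1^\ell,e_2^\ell,\dots,e_M^\ell)\quad\text{and}\quad\Delta_M(e_0^\ell,e_2^\ell,\dots,e_M^\ell)$$
are nonzero and their quotient is not neutral.

Let $\Lambda=\ell^{-1}(M\mathbb Z)$, and let $\mathcal S$ be the ring of Laurent polynomials with exponents in $\Lambda$. It is a unique factorization domain. If $\ell(\beta)=1$, then $\mathcal R$ is a free $\mathcal S$-module with basis $1,z^\beta,\dots,z^{(M-1)\beta}$, and this basis specializes to $1,t,\dots,t^{M-1}$. Cramer's rule, followed by division by a greatest common divisor, gives
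$$\sum_{i=0}^Mw_ie_i=0,\qquad w_i\in\mathcal S,\quad\gcd(w_0,\dots,w_M)=1 .$$
Here $w_0^\ell,w_1^\ell\ne0$, and $w_0^\ell/w_1^\ell$ is, up to sign, the quotient above evaluated at $t^M$. Exchanging the indices $0$ and $1$ if necessary, $w_0^\ell$ has a nonzero root off the unit circle.

No $e_i$ is a $\Lambda$-shift of another, since then one determinant would vanish or their quotient would be a monomial. The $e_i$ have rank $M$ over $\mathcal S$, and $w=(w_0,\dots,w_M)$ has coprime entries. Therefore the real relations among the $\Lambda$-shifts of $e_0,\dots,e_M$ are exactly the multiples $uw$ with $u\in\mathcal S$.

Regard $\ell$ as a vector. The entire function $s\mapsto w_0(e^{s\ell_1},\dots,e^{s\ell_d})$ is not identically zero, and it has a root with nonzero real part. By Hurwitz's theorem, such a root persists when $\ell$ is replaced by a nearby real vector with rationally independent entries. We obtain $\zeta\in(\mathbb C\setminus\{0\})^d$ such that $w_0(\zeta)=0$ and $\alpha\mapsto|\zeta^\alpha|$ is injective.

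Divide $w$ by the term of $w_0$ whose exponent maximizes $|\zeta^\alpha|$. Then $w_0=1-q$, where all exponents of $q$ satisfy $|\zeta^\alpha|\le\varrho$ for some $\varrho<1$.

For $n\ge1$, the relation $(1+q+\dots+q^{n-1})w$ involves only rows in a cube of side $Cn$, with $C$ independent of $n$. Its component along the shifts of $e_0$ is $1-q^n$. Inside its support choose a circuit $uw$ with coefficient $1$ on the row $e_0$. Then
$$uw_0=1+\sum_\alpha c_\alpha z^\alpha,$$
where $\alpha$ ranges over the exponents of $q^n$, so that $|\zeta^\alpha|\le\varrho^n$. Evaluating at $\zeta$ gives $\sum_\alpha|c_\alpha|\ge\varrho^{-n}$.

Delete the coefficient of $e_0$ from this circuit. The remaining vector $v$ is supported on independent rows and has $\|v\|\ge(Cn)^{-d/2}\varrho^{-n}$. For $N\ge Cn$ we may translate it into the grid, and then $\|A_N^\top v\|=\|e_0\|$. Take $n=\lfloor N/C\rfloor$. ■

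## 5 Classification of balanced banks

We now show that balance forces TV type. We treat pairs in one variable, then finite sets in one variable, and finally several variables.

Let $\Gamma$ be the multiplicative group of $\mathbb R(t)$ modulo nonzero multiples of monomials, written additively. By Lemma 4.3(i), balance depends only on classes in $\Gamma$. The *degree* of a class is its number of zeros minus its number of poles in $\mathbb C\setminus\{0\}$.

In this section a *signed monomial* is $p=\pm t^n$ with $n\ge1$. Write $[p]$ for the class of $1-p$, and set $[-1]=0$. Let $\mathcal E$ consist of $0$ and all the classes $[p]$.

### 5.1 Pairs of filters

**Lemma 5.1 (balanced pairs)** *Let $\mathcal F\subseteq\Gamma$ be finite and balanced, with $0\in\mathcal F$ and all degrees nonpositive. Every nonzero $\phi\in\mathcal F$ has the form*
$$\phi=[p]-[pq],\tag{5.1}$$
*where $p$ is a signed monomial and $q$ is a signed monomial or $-1$. The set $\widehat{\mathcal F}$ obtained by adjoining all the companions $\phi'=[q]-[pq]$ is balanced.*

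*Proof.* Represent $\phi$ by a nonconstant function with $\phi(0)=1$. It is finite at $\infty$, and it is neutral by the case $M=1$ of balance. Write its expansions at $0$ and $\infty$ as $\sum_{n\ge0}\phi_n^+t^n$ and $\sum_{n\le0}\phi_n^-t^n$, and put
$$\pi_n=\phi_n^+-\phi_n^-\qquad(n\in\mathbb Z).$$
The denominator of $\phi$ annihilates $\sum\pi_nt^n$. Thus $\pi$ is a nonzero solution of a linear recurrence that can be run in both directions. In particular it vanishes on no half-line.

*Step 1: $\pi$ is periodic.* Take $n'<0<n$ with $\pi_n\pi_{n'}\ne0$, and let $M=n-n'$. The function $E_M(t^{-n}\phi)$ is neutral. Its expansions at $0$ and $\infty$ begin with the coefficients $\pi_n$ and $-\pi_{n'}$, so (4.1) gives $|\pi_n|=|\pi_{n'}|$.

Hence $\pi$ takes finitely many values. By the recurrence it has a period $P$, and all its nonzero entries have the same modulus.

*Step 2: the tails of $\pi$.* Put $\psi_n=\sum_{j\ge0}\pi_{n+j}t^j$. If $M>P$ and $M\equiv1\pmod P$, then
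$$E_M\phi=\phi,\qquad E_M(t^{-n}\phi)=\psi_n\quad(0<n<M).\tag{5.2}$$
So every $\psi_n$ is neutral, and its expansion at $\infty$ is $-\sum_{j<0}\pi_{n+j}t^j$.

List the nonzero terms of $\sum\pi_nt^n$ in order as $(\mu_i)_{i\in\mathbb Z}$. The ratios $p_i=-\mu_{i+1}/\mu_i$ are signed monomials. Apply (4.1) to the tail that begins with $\mu_{i+1}$. It shows that $\mu_{i+1},\mu_{i+2},\dots$ mirrors $\mu_i,\mu_{i-1},\dots$, and hence $p_{i+1}=p_{i-1}$.

The $p_i$ therefore alternate between two values $p$ and $q$. Up to scaling and shifts, the tails are
$$\frac{1-p}{1-pq}\quad\text{and}\quad\frac{1-q}{1-pq}.$$

*Step 3: recovering $\phi$.* If $\deg\phi<0$, then $\phi=\psi_0$ and (5.1) follows. If $\deg\phi=0$, then (4.1) reads $\phi(1/t)=\pm\phi(t)$.

With the minus sign, $\pi_0=2$ and $\pi_{-n}=\pi_n$, so all the $p_i$ equal one signed monomial $p$. Then $\phi=\psi_0-1=(1-p)/(1+p)$. This is (5.1) with $q=-1$, and the companion $-[-p]$ is the class of the tails.

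With the plus sign, $\pi_0=0$ and $\pi_{-n}=-\pi_n$. We show that this is impossible. Choose $0<n<P$ with $\pi_n\ne0$, and an integer $s>4/\pi_n^2$. Put
$$M=(s+1)P,\qquad c_0=n,\qquad c_i=iP\quad(1\le i\le s).$$
The matrix $(E_M(t^{c_i-c_j}\phi))_{0\le i,j\le s}$ has ones on its diagonal. The other entries of row $0$ are $-\pi_n/(1-t)$, the other entries of column $0$ are $\pi_nt/(1-t)$, and the remaining entries vanish. Its determinant is
$$1+\frac{s\pi_n^2\,t}{(1-t)^2}.$$
It vanishes where $t+t^{-1}=2-s\pi_n^2<-2$, which is off the unit circle. This contradicts Lemma 4.3(ii).

Finally, choose one $M$ for which (5.2) holds for all members. Then $\widehat{\mathcal F}\subseteq\mathcal F_M$, which is balanced by Lemma 4.3(iii). ■

**Corollary 5.2 (pairwise test)** *The difference of any two classes in a balanced set lies in $\mathcal E-\mathcal E$.*

*Proof.* Divide the pair by its member of larger degree and apply Lemma 5.1. ■

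### 5.2 Finite sets of filters

The pairwise test alone does not imply TV type. It becomes sufficient for our purpose once it is also applied to the companions. We begin by describing $\mathcal E$ as a family of sets.

Let *atom* $n$ be the class of $1-t^n$ if $n$ is odd, and of $1+t^{n/2}$ if $n$ is even. The atoms are independent over $\mathbb Z$, since atom $n$ is the first one to vanish at a primitive $n$-th root of unity. Arrange them in *chains* $o,2o,4o,\dots$, one for each odd $o$.

Then $[-t^n]$ is atom $2n$, and $[t^n]$ is the sum of the atoms in the initial segment ending at $n$. Identifying sets with their indicator vectors, $\mathcal E$ consists of the empty set, the singletons, and the finite initial segments of chains. In particular, any two members of $\mathcal E$ are nested or disjoint.

**Lemma 5.3 (arithmetic of elementary classes)**

(a) *Every $\eta\in\mathcal E-\mathcal E$ has entries in $\{0,\pm1\}$. If it has entries of both signs, or meets two chains, then its positive and negative parts are both nonempty members of $\mathcal E$.*

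(b) *The only identities $X+Y=X'+Y'$ in $\mathcal E$ between different unordered pairs are $[h]+[-h]=[h^2]+0$, where $h$ is a signed monomial.*

*Proof.* (a) A difference of nested members has one sign and lies in one chain. Otherwise the two members are nonempty and disjoint.

(b) If the sum has an entry $2$, the summands are nested and are its level sets. Otherwise they partition a set $W$. If $W\notin\mathcal E$, they are the two maximal members of $\mathcal E$ contained in $W$, so they are determined by $W$. If $W\in\mathcal E$ and both summands are nonempty, then $W$ is an initial segment, and the summand containing its last atom is a singleton. This is the stated identity. ■

By (b), a nonzero class has at most one representation as a difference of two nonzero members of $\mathcal E$. Call a class of the form (5.1) *simple* if $q=p$, in which case it equals $-[-p]$. Otherwise call it *compound*, with *denominator* $[pq]$. Part (b) also gives:
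$$\text{if }\phi\text{ is compound, its denominator is the only }Y\in\mathcal E\text{ with }\phi+Y\in\mathcal E.\tag{5.3}$$

**Proposition 5.4 (classification in one variable)** *Every finite balanced $\mathcal F\subseteq\Gamma$ has a translate contained in $\mathcal E$, or in $\{X,Y,X+Y\}$ for some $X,Y\in\mathcal E$.*

*Proof.* Translate so that $0$ is a member of largest degree. By Lemma 5.1 and Corollary 5.2, all differences in $\widehat{\mathcal F}$ lie in $\mathcal E-\mathcal E$. We distinguish three cases.

*Case 1: some $\phi=[p]-[pq]\in\mathcal F$ has $q\notin\{p,-p,-1\}$.* We prove that $\mathcal F+[pq]\subseteq\mathcal E$.

The classes $[p],[q],[pq]$ have distinct degrees $n,n',n+n'$. These three numbers cannot have the same odd part. We can therefore name the classes $B_1,B_2,B_3$ so that the chain $C$ of $B_3$ contains neither $B_1$ nor $B_2$.

Take $\psi\in\widehat{\mathcal F}$ and put $\xi=\psi+[pq]$. Comparing $\psi$ with $\phi$, $\phi'$ and $0$ shows that
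$$\xi-B_i\in\mathcal E-\mathcal E\qquad(i=1,2,3).$$
Split $\xi=\xi_C+\xi^\circ$ into its parts on and off $C$. If $\xi_C=0$, then (a) applied to $\xi-B_3$ gives $\xi\in\mathcal E$.

Suppose $\xi_C\ne0$. Since $\xi^\circ$ differs from at least one of $B_1,B_2$, part (a) gives $Z\in\mathcal E\setminus\{0\}$ and $Z_1,Z_2\in\mathcal E$ such that one of the following holds.

- *$\xi_C=Z$ and $\xi^\circ=B_1-Z_1=B_2-Z_2$.* By (b), either $\xi^\circ=0$ and $\xi\in\mathcal E$, or $\{B_1,B_2\}=\{[h],[h^2]\}$ and $\xi^\circ=[h]$.

- *$\xi_C=-Z$ and $\xi^\circ=B_1+Z_1=B_2+Z_2$.* Applying (a) to $\xi-B_3$ gives $\xi^\circ\in\mathcal E$ and $Z+B_3\in\mathcal E$. By (b), $B_1+B_2\notin\mathcal E$, because $B_1$ and $B_2$ have different degrees. So the two pairs are different, and (b) gives $\{B_1,B_2\}=\{[h],[h^2]\}$ and $\xi^\circ=[h^2]$.

If $\{B_1,B_2\}=\{[h],[h^2]\}$, then $p\neq q$ forces $\{p,q\}=\{h,h^2\}$ and $B_3=[pq]=[h^3]$.

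In the first alternative, $\psi=[h]+Z-[h^3]$, and $Z\ne[h^3]$ because $\deg\psi\le0$. Parts (a) and (b) then give $[h^3]-Z=[k]$ with $k^2=h^3$. In the second alternative, (b) gives $Z=[-h^3]$. Thus every $\psi\in\widehat{\mathcal F}$ satisfies $\psi+[pq]\in\mathcal E$ or is one of
$$[h]-[k]\quad(k^2=h^3),\qquad[h^2]-[h^6].\tag{5.4}$$

The companions of these classes are $[k/h]-[k]$ and $[h^4]-[h^6]$. They do not appear in (5.4). They are compound with denominators other than $[h^3]$, so by (5.3) adding $[pq]$ does not bring them into $\mathcal E$. Hence they are not in $\widehat{\mathcal F}$, and no class in (5.4) belongs to $\mathcal F$.

*Case 2: $\mathcal F$ has compound members, and all of them have $q\in\{-1,-p\}$.* Fix one, and put $X=[p]$, $X'=[q]$ and $Y=[pq]$. These sets are pairwise disjoint, and $X,Y$ are nonempty. Their union $W$ is $[p^2]$ or $[p^4]$, so $W\in\mathcal E$. We prove that $\mathcal F+Y\subseteq\mathcal E$.

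First let $-Z\in\widehat{\mathcal F}$ with $Z\in\mathcal E\setminus\{0\}$. We claim that
$$Z\subseteq Y\quad\text{and}\quad Y-Z\in\mathcal E.\tag{5.5}$$
Both $X+Z-Y$ and $X'+Z-Y$ lie in $\mathcal E-\mathcal E$, so $Z$ is disjoint from $X\cup X'$. If $Z\not\subseteq Y$, then $Z$ and $W$ are not nested, so they are disjoint. Part (a) then gives $X\cup Z\in\mathcal E$. But this set meets $W$ and is not nested with it, a contradiction. Thus $Z\subseteq Y$, and (a) applied to $X-(Y-Z)$ completes (5.5). This handles the simple members.

It remains to show that two compound members have the same denominator. Let their data be $p_i,q_i,Y_i$ for $i=1,2$.

If $q_2=-1$, the second companion is $-Y_2$, so $Y_2\subseteq Y_1$ by (5.5). If also $q_1=-1$, the reverse inclusion holds by symmetry. If instead $q_1=-p_1$, then $Y_1$ is a singleton. In both situations $Y_1=Y_2$.

If $q_i=-p_i$ for both $i$, let $n_i$ be the exponent of $p_i$. The $i$-th member or its companion is $\{2n_i\}-\{4n_i\}$. When $n_1\ne n_2$, the difference of these two classes has both signs, and its positive part is $\{2n_1,4n_2\}$. This set has no odd atom, so it is not in $\mathcal E$, contrary to (a). Hence $n_1=n_2$ and $Y_1=Y_2$.

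*Case 3: all nonzero members are simple.* Write $\mathcal F=\{0,-[k_1],\dots,-[k_s]\}$ with distinct $k_i$. If $s\le2$, adding $\sum_i[k_i]$ gives the required form.

Let $s\ge3$, and let $k_1$ have the least exponent. The set
$$\mathcal F^*=\{[k_1]-[k_i]:1\le i\le s\}$$
is balanced, contains $0$, and has nonpositive degrees. For $i\ge2$, its $i$-th member is compound with denominator $[k_i]$ unless $k_i=k_1^2$. So Case 1 or Case 2 applies, and $\mathcal F^*+Y\subseteq\mathcal E$ for some $Y\in\mathcal E$.

By (5.3), only one member of $\mathcal F^*$ is compound. After relabeling, $s=3$, $k_2=k_1^2$ and $Y=[k_3]$. Then $[k_3]-[-k_1]\in\mathcal E$, and since $k_3\ne k_1^2$, part (b) gives $k_3=-k_1$. Therefore
$$\mathcal F+[k_1^2]=\{[k_1^2],\,[-k_1],\,0,\,[k_1]\}\subseteq\mathcal E .\qquad ■$$

### 5.3 Several variables

*Proof of Theorem 1.5(ii).* By Proposition 4.4, it suffices to show that a bank whose admissible specializations are all balanced is of TV type.

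*Step 1: pairs.* Let $a,a'$ be two of the filters. Let $D\ge1$ bound the $\ell_\infty$-diameters of the supports of all filters, and take
$$\ell(\alpha)=\sum_{i=1}^d(4D+1)^{i-1}\alpha_i .$$
This map is admissible, and it is injective on every set of diameter at most $4D$.

Corollary 5.2 gives an identity $\sum_ic_it^{n_i}e_i^\ell=0$ with at most four terms, where $e_i\in\{a,a'\}$. Each of $a,a'$ occurs once, or twice with distinct exponents and coefficients of equal modulus.

Join two terms when their supports meet. Along a spanning forest of this graph, choose $\alpha_i\in\ell^{-1}(n_i)$ so that the supports of the shifts $z^{\alpha_i}e_i$ meet on every forest edge. The supports in one component then have a union of diameter at most $4D$. The terms of that component sum to zero after specialization, and so by injectivity they do before it.

Hence $\sum_ic_iz^{\alpha_i}e_i=0$. Up to scaling and a shift, $a/a'$ is therefore a quotient of two elementary polynomials.

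*Step 2: the whole bank.* Recall that $1+z^\alpha=(1-z^{2\alpha})/(1-z^\alpha)$. By Step 1, up to scaling and shifts, each $a_j/a_1$ is a product of integer powers of polynomials $1-z^{2^i\beta_\nu}$ with $i\ge0$. Here the $\beta_\nu$ are finitely many vectors outside $2\mathbb Z^d$, distinct up to sign.

Choose a new admissible $\ell$ for which the integers $|\ell(\beta_\nu)|$ are nonzero and have distinct odd parts. To see that one exists, note that parallel $\beta_\nu$ have a ratio other than $\pm1$ that is a quotient of odd integers. For the other pairs, exclude the hyperplanes $\ell(\beta_\nu)=\pm2^i\ell(\beta_{\nu'})$ with $i\in\mathbb Z$. Also require that $\ell(\beta_\nu)\neq0$ and that $\ell$ be injective on each filter support. What remains is a nonempty open cone in $\mathbb R^d$, and it contains a primitive integer vector.

The classes $[t^n]$, $n\ge1$, are independent. Define a homomorphism $\iota$ from the group they generate to the group of classes of rational functions in $z$. It sends $[t^n]$ to the class of $1-z^{2^i\beta_\nu}$ if $n=2^i|\ell(\beta_\nu)|$, and to $0$ otherwise. By construction, $\iota$ sends the class of $a_j^\ell/a_1^\ell$ to that of $a_j/a_1$.

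Moreover, $\iota$ sends $\mathcal E$ to classes of elementary polynomials. Indeed, $[-t^n]=[t^{2n}]-[t^n]$, and if $n$ has the form $2^i|\ell(\beta_\nu)|$, then so does $2n$.

By Proposition 5.4, the class of $a_j^\ell/a_1^\ell$ is $X_j-X_1$, where all $X_j$ lie in $\mathcal E$ or all lie in one set $\{X,Y,X+Y\}$ with $X,Y\in\mathcal E$. Applying $\iota$ gives polynomials $b_j$ as in (I) or (II), and Definition 1.4 holds with $c=a_1/b_1$. ■

**Remark 5.5** Adding rows cannot decrease $H$, so Theorem 1.5(ii) also holds with periodic or zero boundary conditions. Diagonal preconditioning does not remove the growth, since $\|DA_N\|\,H(DA_N)\ge H(A_N)\min_j\|a_j\|$ for every positive diagonal $D$.

## 6 Total complexity of the algorithm

This section combines Theorem 1.5 with the known rate of the outer loop. Take $A=A_N$, $\lambda=1/L$ and $\tau=\|A_N\|^2/L$. Let $x_{-1}=w_{-1}$ be within distance $R$ of a minimizer of $F$.

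Put $\theta_0=1$, and let $\theta_k\in(0,1)$ solve $\theta_k^2=(1-\theta_k)\theta_{k-1}^2$. Outer iteration $k\ge0$ forms
$$y_k=\theta_kw_{k-1}+(1-\theta_k)x_{k-1}$$
and runs the inner loop with $y=y_k-\nabla f(y_k)/L$ until $\mathbf G(v)\le\epsilon_k$. It then sets
$$x_k=x(v),\qquad w_k=x_{k-1}+\theta_k^{-1}(x_k-x_{k-1}).$$
The first inner loop starts from some $v_0\in\mathbb B$. Each later one starts from $v_0$ or from the previous inner output.

**Fact 6.1 (outer loop rate [1, Lemmas 2.2 and 2.6]; see also [8, 14])** *We have $1/(k+1)\le\theta_k\le2/(k+2)$ and*
$$F(x_k)-\min F\le\theta_k^2\Big(\frac{LR^2}2+\sum_{i=0}^k\frac{\epsilon_i}{\theta_i^2}\Big).$$

With $\epsilon_k=LR^2(k+1)^{-4}$, the right side is at most $9LR^2/(k+2)^2$. Let $W_k$ be the total number of inner steps through outer iteration $k$, in the worst case over $f$, $x_{-1}$ and $v_0$.

**Theorem 6.2 (total complexity dichotomy)** *The following hold, with constants depending only on the bank.*

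(i) *If the bank is of TV type, then*
$$W_k\le CN^C(k+1)\ln(2+\tau/\epsilon_k).$$
*For fixed $L$ and $R$, accuracy $\varepsilon$ therefore costs $\mathcal O(N^{C}\varepsilon^{-1/2}\ln(1/\varepsilon))$ inner steps.*

(ii) *Otherwise, for all large $N$ and all $k$ with $\epsilon_k\ge e^{-2\delta N}/L$,*
$$W_k\ge\frac{\tau}{10\,\epsilon_k}.$$
*In particular, no bound of the form in (i) holds.*

*Proof.* (i) By Proposition 2.1, each inner loop takes at most
$$2+2\|A_N\|^2H(A_N)^2\ln(2+8m\tau/\epsilon_k)$$
steps. Apply Theorem 1.5(i), the bound $m\le rN^d$, and Fact 6.1.

(ii) By Theorem 1.5(ii), Proposition 2.2 applies with $\epsilon=\epsilon_k$. Take its $y$ and $v_0$, and let $f(x)=\frac L2\|x-y\|^2$. Every outer iteration then poses the proximal problem with this same $y$. All inner iterates therefore lie on the single trajectory $v_0,T(v_0),T^2(v_0),\dots$, whose gap exceeds $\epsilon_k$ for the first $\tau/(10\epsilon_k)$ steps. ■
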